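\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\pop}{\textsc{Pop}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Contraction Proof of Progressive Purification\\ for Instance-Dependent Partial Label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial label learning (PLL), each training instance carries a set of candidate labels in place of its true label. The \pop{} method of Xu et al.\ alternates between training a model and deleting low-scoring candidates. Its main theorem asserts agreement with the Bayes classifier with probability at least $1-c^\star\epsilon$, and the existing argument grows an initial reliable region by carefully sized steps. This paper replaces that argument with one inequality, which shows that every round is a contraction. The proof needs no initial reliable region and no upper bound on the step size, and it shows that $O(\log(1/\epsilon))$ rounds suffice. The printed theorem requires two repairs: its consistency assumption must be read as its proof uses it, and the deletion threshold in the last rounds must be lowered. Counterexamples show that neither repair can be omitted. With them, we obtain the stated probability within the stated number of rounds.
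\end{abstract}

\section{Introduction}

Annotators can often narrow a label down to a few candidates without identifying it. Partial label learning (PLL) studies how to train a classifier from such data \cite{cour,lv,feng}. In the \emph{instance-dependent} case, the chance that a wrong label becomes a candidate varies with the features \cite{valen}.

For this case, Xu, Liu, Lv, Qiao and Geng \cite{pop} proposed \pop{}. Their main result (Theorem 3.3, called Theorem 2 in their appendix) bounds its disagreement with the Bayes classifier by $c^\star\epsilon$. Here $\epsilon$ measures the accuracy of training, and $c^\star$ bounds the density of the posterior margin. Their argument first finds a level set of the margin on which the model is correct. It then enlarges this set by steps that must be small enough to keep the model $\epsilon/2$-accurate and large enough to make progress.

These steps are delicate because the estimate of the label noise at margin $v$ has a denominator $1-v$. We observe that another assumption of \cite{pop}, used there only for initialization, puts the same factor in the numerator. Once it cancels, a linear recursion remains. The contributions are as follows.
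\begin{itemize}
\item We prove the guarantee by a short contraction argument that starts from an arbitrary model (Theorems \ref{one} and \ref{main}).
\item We show that the round budget of \cite{pop}, which is of order at least $1/\epsilon$, can be reduced to order $\log(1/\epsilon)$.
\item We show that the printed statement does not follow from its assumptions. The bound $c^\star\epsilon$ holds with terminal threshold $\epsilon/2$. With the threshold $2\epsilon$ of \cite{pop}, we prove the bound $\frac52c^\star\epsilon$, and no constant below $\frac73$ is possible.
\end{itemize}

\section{Related Work}

The level-set analysis is due to Zhang et al.\ \cite{plc}, who studied binary classification with feature-dependent label noise. They introduced the consistency and density assumptions used below, together with the stepwise growth of a pure level set. Xu et al.\ \cite{pop} adapted this scheme to PLL, and it has since been applied to language model alignment \cite{ple}. Fuchs and Kalinke \cite{conf} prune candidates by conformal prediction and prove a different kind of guarantee, namely coverage.

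The clearest version of the level-set argument that we know is that of Lian et al.\ \cite{irnet}, for candidate sets that may miss the true label. It also needs an initial pure level set and two-sided bounds on each step, and its round bound is of order $1/\epsilon$. Both of our repairs have counterparts there: noise is measured by an event about the whole candidate set, and the threshold is $e-\epsilon$ where \cite{pop} has $e+\epsilon$.

From \cite{plc,pop,irnet} we borrow the comparison of a strip of margins with a level set through the density bounds, and the final conversion of a margin into a probability. What we add is the cancellation in Eq.~\eqref{cancel} and the resulting contraction.

\section{Proposed Proof}

\subsection{Preliminaries}

Let the labels be $1,\dots,c$ with $c\ge2$, and write $\eta_j(x)=p(y=j\mid x)$. The Bayes classifier and the margin are
\[
h^\star(x)=\arg\max_j\eta_j(x),\qquad
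u(x)=\eta_{h^\star(x)}(x)-\max_{j\ne h^\star(x)}\eta_j(x).
\]
A label $j\neq h^\star(x)$ is called \emph{false} at $x$. Ties are broken by a fixed rule, all functions are measurable, and $s_+=\max\{s,0\}$.

As in \cite{pop}, we work with unlimited data, so the training set is a random pair $(x,S^0)$ of an instance and its candidate set. Let $f^0$ be any scoring function. Round $r=1,\dots,R$ has a threshold $\tau_r\ge0$. With $m=\arg\max_jf^{r-1}_j(x)$, it sets
\begin{equation}\label{rule}
S^r=S^{r-1}\setminus\{j\ne m:\ f^{r-1}_m(x)-f^{r-1}_j(x)\ge\tau_r\}
\end{equation}
and then trains $f^r$ on $(x,S^r)$. The distribution of $x$ never changes. The output is $h^R(x)=\arg\max_jf^R_j(x)$.

\subsection{Overview}

We track one number, the largest margin at which false candidates survive. It starts at most $1$. Each round with threshold $\tau$ shrinks its excess over $\tau+\epsilon/3$ by a fixed factor $\rho<1$. Prediction is the case $\tau=0$ of the same estimate, so one more application bounds the margin of the misclassified instances.

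\subsection{The Contraction}

We use the three assumptions of \cite{pop}, with constants $0<\alpha,\epsilon<1$ and $t,c_\star,c^\star>0$. First, the margin has a density $d$ on $[0,1]$ with
\begin{equation}\label{density}
c_\star<d<c^\star,\qquad l:=c^\star/c_\star .
\end{equation}
Second, a label $j$ other than the true label becomes a candidate with probability at most $t\eta_j(x)$. Whether the true label is $h^\star(x)$, as in the proofs of \cite{pop}, or is drawn from $\eta(x)$, this gives
\begin{equation}\label{flip}
\PP[j\in S^0\mid x]\le(1+t)\eta_j(x)\qquad\text{for every false }j.
\end{equation}
Third, the error of a trained model at $x$ is controlled by the false candidates of instances with at least the same margin. For $r\ge1$, all $j$ and almost all $x$,
\begin{equation}\label{cons}
|f^r_j(x)-\eta_j(x)|\le\alpha N_r(u(x))+\frac\epsilon6,
\qquad
N_r(v):=\EE_{(z,S^r)}\Big[\,|S^r\setminus\{h^\star(z)\}|\ \Big|\ u(z)\ge v\Big].
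\end{equation}

Eq.~\eqref{cons} contains our first repair. In \cite{pop} the noise term is written as the probability that a candidate $j$ is false, and the proof estimates it as the probability, given $u(z)\ge v$, that a false candidate is present. This probability is at most $N_r(v)$, whether it refers to a given label, a randomly chosen candidate or any candidate. Hence each of these readings implies Eq.~\eqref{cons}. Section \ref{further} shows that the theorem fails if the printed formula is read literally.

\begin{definition}
The set $S^r$ is \emph{clean above $a$} if, almost surely, it contains no false label when $u(x)>a$.
\end{definition}

Suppose that $r\ge1$ and $S^r$ is clean above $a$, and let $0\le v<1$. Since $S^r\subseteq S^0$, Eq.~\eqref{flip} shows that an instance $z$ with $u(z)\ge v$ has on average at most
\[
(1+t)\big(1-\eta_{h^\star(z)}(z)\big)\le(1+t)(1-v)
\]
false candidates. It has none if $u(z)>a$. By Eq.~\eqref{density},
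\begin{equation}\label{cancel}
N_r(v)\le(1+t)(1-v)\cdot\frac{c^\star(a-v)_+}{c_\star(1-v)}=(1+t)\,l\,(a-v)_+ .
\end{equation}
Put
\[
K=2\alpha(1+t)l,\qquad \rho=\frac{K}{1+K}<1.
\]
Applying Eq.~\eqref{cons} to $h^\star(x)$ and to a false label $j$, we get, for almost all $x$,
\begin{equation}\label{gap}
f^r_{h^\star(x)}(x)-f^r_j(x)\ \ge\ u(x)-K\big(a-u(x)\big)_+-\frac\epsilon3 .
\end{equation}
This inequality describes one round.

\begin{theorem}\label{one}
Assume Eqs.~\eqref{density}--\eqref{cons}. Let $r\ge1$ and $\tau,\delta\ge0$, and let $S^r$ be clean above $\tau+\epsilon/3+\delta$. Then, for almost all $x$ with $u(x)>\tau+\epsilon/3+\rho\delta$,
\[
f^r_{h^\star(x)}(x)-f^r_j(x)>\tau\qquad\text{for every false }j.
\]
In particular, if $\tau_{r+1}=\tau$, then $S^{r+1}$ is clean above $\tau+\epsilon/3+\rho\delta$.
\end{theorem}

The proof is a substitution in Eq.~\eqref{gap} and is given in Appendix \ref{pone}.

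To state the main theorem we recall the schedule of \cite{pop}. A parameter $e$ decreases from $e_0$ to $e_{\rm end}$, and the proof there lowers it in each round by at least $\frac{\epsilon}{6\alpha l}(\eta_{h^\star(x)}(x)-e)$. Since $\eta_{h^\star(x)}(x)\ge1/c$, we cover this by allowing every sequence with
\begin{equation}\label{schedule}
e_{\rm end}\le e_r\le\max\Big\{e_{\rm end},\ e_{r-1}-\frac{\epsilon}{6\alpha l}\Big(\frac1c-e_{r-1}\Big)\Big\}.
\end{equation}
We take $e_{\rm end}\le e_0<1/c$. This is implicit in \cite{pop}, where the schedule decreases and the logarithm below must be defined. Round $r$ uses $\tau_r=e_{r-1}+\epsilon$ while $e_{r-1}>e_{\rm end}$, and a \emph{terminal threshold} $\tau_r=\tau\ge0$ afterwards. In \cite{pop}, $\tau=e_{\rm end}+\epsilon$. Our second repair is to take $\tau\le\epsilon/2$. The theorem covers both choices.

\begin{theorem}\label{main}
Assume Eqs.~\eqref{density}--\eqref{cons}, and run the schedule above from any $f^0$ with
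\[
\text{(i)}\ \ e_0\ge\frac{(1+t)\alpha+\epsilon/6}{1+\alpha},\qquad
\text{(ii)}\ \ R\ge\frac{6l}{\epsilon}\log\frac{1-\epsilon}{1/c-e_0},\qquad
\text{(iii)}\ \ e_{\rm end}\ge\epsilon .
\]
Then $\PP[h^R(x)\ne h^\star(x)]\le c^\star(\rho\tau+\epsilon/2)$. In particular, for every $\tau\le\epsilon/2$,
\[
\PP[h^R(x)=h^\star(x)]\ge1-c^\star\epsilon .
\]
\end{theorem}

Conditions (i)--(iii) are those of \cite{pop}. The proof, in Appendix \ref{pmain}, iterates Theorem \ref{one} to show that if the last $k<R$ rounds use the threshold $\tau$, then
\begin{equation}\label{rate}
\PP[h^R(x)\ne h^\star(x)]\le c^\star\Big(\frac\epsilon3+\rho\tau+\rho^{k+1}\Big).
\end{equation}
The schedule and conditions (i)--(iii) serve only to check that $\rho^{k+1}\le\epsilon/6$. One may drop them all and use the threshold $\epsilon/2$ throughout. Since $\rho\le\exp(-1/(1+K))$, Eq.~\eqref{rate} with $k=R-1$ then gives probability $1-c^\star\epsilon$ as soon as
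\[
R\ge(1+K)\log(6/\epsilon).
\]

\section{Further Analysis}\label{further}

Nothing in this section is needed for the proof of Theorem \ref{main}. It compares that theorem with the printed statement.

\paragraph{The original threshold.}
The proof in \cite{pop} takes $e_{\rm end}=\epsilon$, so that $\tau=2\epsilon$. Theorem \ref{main} then bounds the disagreement by $\frac52c^\star\epsilon$, and by $c^\star\epsilon$ if $K\le1/3$. Example 1 in Appendix \ref{examples} satisfies all the assumptions, and its disagreement divided by $c^\star\epsilon$ can be made arbitrarily close to $\frac73$, for every $R$. So the printed constant requires a lower threshold.

The step of \cite{pop} that fails is its Eq.~(3), used to claim that a round with parameter $e$ leaves the sets clean above $e$ whenever the model is correct above $e$. A correct prediction need not win by $e+\epsilon$. If that step is granted, our argument also gives the printed conclusion with no change of threshold (Appendix \ref{ideal}).

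\paragraph{The literal noise term.}
For a fixed label $j$, the noise term reads $\PP[j\ne h^\star(z)\mid u(z)\ge v]$ in Eq.~(1) of \cite{pop}, and it is further conditioned on $j\in S$ in Appendix A.3 there. Either quantity can equal $1$ however rare false candidates are. Example 2 shows that the conclusion then fails for all thresholds.

\paragraph{Deletion of the Bayes label.}
Rule \eqref{rule} can delete $h^\star(x)$ at small margins and can even empty a set, while the consistency assumption, here and in \cite{pop}, charges only for false candidates. The proof does not depend on sets becoming empty. Suppose that $h^\star(x)\in S^0$, and let each round prune $S^0$ afresh, with $m$ the best-scoring label in $S^0$. Then no set is empty, and every set that loses $h^\star(x)$ is charged in $N_r$. Both theorems hold for this variant with the same proofs, since $S^r\subseteq S^0$ and $f_m\ge f_{h^\star(x)}$ remain true.

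\section{Conclusion}

Using the bound on the flipping probabilities in every round turns progressive purification into a contraction. This gives a short proof of the repaired guarantee for \pop{} and a logarithmic number of rounds. As in the earlier work, the consistency of training is a strong assumption, and we do not verify it for any particular loss or network.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{one}}\label{pone}

Take $a=\tau+\epsilon/3+\delta$. If $u(x)>\tau+\epsilon/3+\rho\delta$, then $K(a-u(x))_+\le K(1-\rho)\delta=\rho\delta$, so the right side of Eq.~\eqref{gap} exceeds $\tau$. Since $f^r_m(x)\ge f^r_{h^\star(x)}(x)$, a round with threshold $\tau$ deletes every false label at $x$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pmain}

Suppose that the last $k<R$ rounds use the threshold $\tau$. Since $u\le1$, the set $S^{R-k}$ is clean above $\tau+\epsilon/3+1$. By $k$ applications of Theorem \ref{one}, $S^R$ is clean above $\tau+\epsilon/3+\rho^k$. Apply the theorem once more, with $(0,\tau+\rho^k)$ in place of $(\tau,\delta)$. It gives $h^R=h^\star$ almost everywhere on $\{u>\epsilon/3+\rho\tau+\rho^{k+1}\}$. As $d<c^\star$, Eq.~\eqref{rate} follows.

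It remains to check that the prescribed budget gives $\rho^{k+1}\le\epsilon/6$. Put $\beta=\epsilon/(6l)$. Condition (i) and $e_0<1/2$ give $(1+2t)\alpha<1-\epsilon/3$. Hence $K<2l$ and $\alpha<1-\beta$, so $1+\beta/\alpha\ge1/(1-\beta)\ge\exp(\beta)$.

Let $n\le R$ be the last round with $e_{n-1}>e_{\rm end}$, or $n=1$ if there is none, and take $k=R-n$. Using (ii), then $e_{n-1}\ge\epsilon$ and $c\ge2$, and then Eq.~\eqref{schedule}, we get
\[
\exp(\beta R)\Big(\frac1c-e_0\Big)\ge1-\epsilon\ge2\Big(\frac1c-e_{n-1}\Big)\ge2\exp\big(\beta(n-1)\big)\Big(\frac1c-e_0\Big).
\]
Thus $k+1\ge(\log2)/\beta>4l/\epsilon$. Bernoulli's inequality gives $\rho^{-2l}\ge(1+\frac1{2l})^{2l}\ge2$. Therefore
\[
\rho^{k+1}\le\rho^{4l/\epsilon}\le4^{-1/\epsilon}\le\epsilon/6,
\]
because $\epsilon\le e_0<1/2$ and $4^s\ge6s$ for $s\ge2$. \qed

\subsection{Details of the Idealized Round}\label{ideal}

Call a model correct above $e$ if it predicts $h^\star$ almost everywhere on $\{u>e\}$. Keep the assumptions and conditions (i)--(iii), with $e_{\rm end}=\epsilon$, and grant the step of \cite{pop} described in Section \ref{further}. As in the theorems of \cite{pop}, let $f^0$ be correct above $e_0$, and for $r\ge1$ let $e_r$ be the least $e\ge\epsilon$ above which $f^r$ is correct.

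The granted step makes $S^r$ clean above $e_{r-1}$. Theorem \ref{one} with $\tau=0$ gives $e_r\le\max\{\epsilon,\ \epsilon/3+\rho(e_{r-1}-\epsilon/3)\}$, so $e_R\le\max\{\epsilon,\ \epsilon/3+\rho^R\}$. The argument of the logarithm in (ii) is at least $2$, so $R>4l/\epsilon$ and $\rho^R\le\epsilon/6$ as above. Hence $e_R=\epsilon$, and the disagreement is at most $c^\star\epsilon$.

\subsection{Details of the Examples}\label{examples}

Training enters the proof in \cite{pop} only through the consistency assumption. In each example it returns the same model $f=f^0$ in every round, and $f$ is correct on $\{u\ge e_0\}$.

\paragraph{Example 1.}
Fix $M\ge100$ and put
\[
c=2,\quad\alpha=\tfrac1{10},\quad t=3,\quad e_0=\tfrac25,\quad e_{\rm end}=\epsilon=\tfrac3{14M},\quad b=\tfrac73\epsilon=\tfrac1{2M},\quad b'=b-\tfrac{40\epsilon}M .
\]
Let $x=(u,i)$, where $i$ is uniform on $\{1,2\}$ and independent of $u$, and let $\eta_i=(1+u)/2$. Give $u$ density $M$ on $[0,b)$ and $\frac1{2(1-b)}$ on $[b,1]$, and take $c_\star=\frac12$, $c^\star=M+1$. Let $S^0=\{1,2\}$ if $u<b$, and $S^0=\{i\}$ otherwise. Condition (i) holds. So does the flipping bound, since $3(1-u)/2\ge1$ for $u<b$. Define the probability vector $f$ by
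\[
f_i-f_{3-i}=\begin{cases}u,&u\ge b,\\ u-\epsilon/3,&b'\le u<b,\\ -\epsilon,&u<b'.\end{cases}
\]
For $u<b$ we have $|f_1-f_2|<2\epsilon$, and for $u\ge b$ the only candidate has the top score. So thresholds of at least $2\epsilon$ delete nothing, and $S^r=S^0$ for all $r$.

In the three cases, $|f_j-\eta_j|$ is $0$, $\epsilon/6$ and at most $5\epsilon/3$. In the third case $N_r(u)\ge M(b-b')=40\epsilon$, so Eq.~\eqref{cons} holds. Each label contributes $20\epsilon$, so the fixed-label versions of the assumption hold too. The disagreement is
\[
Mb'=\Big(\frac{7M}3-40\Big)\epsilon>(M+1)\epsilon=c^\star\epsilon,
\]
and its ratio to $c^\star\epsilon$ tends to $7/3$ as $M\to\infty$.

\paragraph{Example 2.}
Put
\[
c=3,\quad\alpha=\tfrac1{20},\quad t=4,\quad e_0=\tfrac14,\quad e_{\rm end}=\epsilon=\tfrac1{100},\quad c_\star=\tfrac12,\quad c^\star=2 .
\]
Let $x=(u,i)$ be uniform on $[0,1]\times\{2,3\}$, and let $\eta=\big(\frac{1+2u}3,\frac{1-u}3,\frac{1-u}3\big)$. For $u\ge\alpha$, set $S^0=\{1\}$ and $f=\eta$. For $u<\alpha$, set $S^0=\{1,i\}$ and obtain $f$ from $\eta$ by moving mass $\alpha$ from label $5-i$ to label $i$. Condition (i) and the density and flipping bounds hold.

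For $u<\alpha$ the false label $i$ has the top score, so it is never deleted, whatever the thresholds. For $j\in\{2,3\}$ and $v<\alpha$, both literal noise terms equal $1$, which permits the error $\alpha$. In every other case $f_j=\eta_j$. Thus the literal assumption holds in every round, yet the disagreement is $\frac1{20}>\frac1{50}=c^\star\epsilon$.

\end{document}
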